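\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\F}{\mathcal{F}_{d,n}}
\newcommand{\Cone}{\mathcal{C}_{d,n}}

\title{Nonnegative Kostlan forms and their sublevel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $p_{d,n}$ be the probability that a Kostlan random form of even degree $d$ in $n\geq 2$ variables is nonnegative, and let $K_{d,n}$ be the squared Bombieri norm of $|x|^d$. We show that $-\log p_{d,n}$ is comparable to $nK_{d,n}\log\min(d,n)$, with absolute constants. We find its exact asymptotics as $n\to\infty$, uniformly in even $d\geq 4$; the constant is given by the ground state energy of a spherical spin glass. In the same regime, a form conditioned to be nonnegative is, after rescaling, close to $|x|^d$ in mean square on the sphere. For fixed even $d\geq4$ we also compute the exponential rate at which the volume of its sublevel set exceeds the minimum among forms with the same mean.
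\end{abstract}

\maketitle

\section*{Introduction}

The Euclidean ball is the sublevel set of the form $b_{d,n}(x)=|x|^d$, for any even $d$. Kozhasov and Lasserre \cite{KL}, settling a conjecture from \cite{Las}, proved that this representation is extremal: among forms of degree $d$ and given Bombieri norm, a multiple of $b_{d,n}$ has the sublevel set of smallest volume. The minimum is expressed through the number
\begin{equation}\label{K}
K_{d,n}=\Vert b_{d,n}\Vert^2=\prod_{i=0}^{d/2-1}\frac{n+2i}{1+2i}.
\end{equation}

This describes the best form on the Bombieri sphere. It leaves open how many forms on that sphere have a sublevel set of finite volume at all, and what their sublevel sets look like. The proportion $p_{d,n}$ of such forms is the solid angle of the cone of nonnegative forms. Equivalently, $2p_{d,n}$ is the probability that a Kostlan random hypersurface of degree $d$ in $\R\mathrm{P}^{n-1}$ has no real point.

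For $d=2$ this is the probability that a GOE matrix is definite. Dean and Majumdar \cite{DM} found that $-\log p_{2,n}\sim \frac{\log 3}{4}n^2$, and the underlying large deviation principle is in \cite{BAG}. The same probability governs the density of isotropic integral quadratic forms \cite{BCFJK}. For binary forms, Schehr and Majumdar \cite{SM} obtained the order $\sqrt d$ by a physics argument. For fixed $d\geq 4$, a Kostlan form is the Hamiltonian of the pure spherical $d$-spin model, and a result of Huang and Sellke \cite[Sec.~5.2]{HS} gives $-\log p_{d,n}\geq c_dn^2$. We are not aware of a better published bound. The estimates of Blekherman \cite{Ble} concern the volume radius of a section of the cone, and constant factors in that radius amount to errors of order $n^d$ in the exponent.

\subsection*{Contribution}
We show that $p_{d,n}$ is governed by the extremal constant \eqref{K}. Put $m=\min(d,n)$.

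- For all $n\geq2$ and all even $d\geq 2$, the quantity $-\log p_{d,n}$ lies between two absolute multiples of $nK_{d,n}\log m$.

- As $n\to\infty$, uniformly in even $d\geq 4$, it is asymptotic to $\frac12E_m^2\,nK_{d,n}$, where $E_m$ is the ground state energy of the spherical $m$-spin model. For example, a quartic is nonnegative with probability $\exp(-(0.536\ldots+o(1))\,n^3)$.

- In the same regime, conditioning on nonnegativity amounts, to leading order, to adding $E_m\sqrt n\,b_{d,n}$. For fixed even $d\geq4$ we deduce the asymptotic volume radius of the sublevel set. For quartics it is about $1.06\%$ above the minimum among forms with the same mean.

Adding a large multiple of $b_{d,n}$ is an obvious way to make a form nonnegative. The difficulty is to show that no other deformation is cheaper, and for $d=2$ some are. We do this by constructing weighted sums of powers of linear forms that sit at very negative values of the random form and still nearly reproduce $b_{d,n}$.

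Several ideas come from earlier work. A rate of the type ``capacity times squared height'' is familiar from the entropic repulsion of the lattice free field \cite{BDZ}. Lower bounds by a shift and a small ball estimate are standard in the study of persistence \cite{FFN}. Huang and Sellke \cite{HS} obtain their bound from many nearly orthogonal near-ground states, and the use of Hermite expansions to prove disorder chaos is due to Chatterjee \cite{Cha}.

\section{Main results}

Throughout, $n\geq 2$, the degree $d\geq2$ is even and $m=\min(d,n)$. Let $\F$ be the space of real $n$-ary forms of degree $d$. We equip it with the \emph{Bombieri product} $\langle\cdot,\cdot\rangle$, for which the rescaled monomials $\binom{d}{\alpha}^{1/2}x^\alpha$ are orthonormal, and write $\Vert\cdot\Vert$ for its norm. This product is $O(n)$-invariant. A \emph{Kostlan form} $g$ is a standard Gaussian vector in $\F$. Let $\Cone\subset\F$ be the closed convex cone of nonnegative forms and
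\[
p_{d,n}=\P(g\in\Cone).
\]
Let $\sigma$ be the uniform probability measure on $\Sp$ and $\mathrm{B}_n$ the unit ball. For $h\in\F$ put $\bar h=\int h\,d\sigma$ and $v(h)=\mathrm{vol}\{h\leq1\}$. In polar coordinates,
\begin{equation}\label{polar}
v(h)=\mathrm{vol}(\mathrm{B}_n)\int h^{-n/d}\,d\sigma,\qquad h\in\Cone.
\end{equation}

\begin{remark}
The function $v$ is finite in the interior of $\Cone$ and infinite outside $\Cone$. Hence $p_{d,n}=\P(v(g)<\infty)$.
\end{remark}

Our first theorem gives the order of $\log p_{d,n}$ for all values of the parameters.

\begin{theorem}\label{Th1}
There are absolute constants $c,C>0$ such that for all $n\geq2$ and all even $d\geq2$
\[
c\,nK_{d,n}\log m\;\leq\;-\log p_{d,n}\;\leq\;C\,nK_{d,n}\log m.
\]
\end{theorem}

For an integer $j\geq 4$ put $\eta_j=2\sqrt{(j-1)/j}$. Following \cite[(2.14)--(2.16), (2.22)]{ABC}, let $E_j>\eta_j$ be the unique solution of
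\begin{equation}\label{E}
\frac{j-2}{4(j-1)}E_j^2+\frac{2}{\eta_j^2}\int_{\eta_j}^{E_j}\sqrt{z^2-\eta_j^2}\,dz=\frac12\log(j-1).
\end{equation}
Then $E_j>\sqrt3$ and $E_4=1.794\ldots$. As $j\to\infty$, we have $E_j\to\infty$ and both terms on the left are asymptotic to $E_j^2/4$, so $E_j^2\sim\log j$.

\begin{theorem}\label{Th2}
As $n\to\infty$, uniformly in even $d\geq4$,
\[
-\log p_{d,n}=\Big(\frac12+o(1)\Big)E_m^2\,nK_{d,n}.
\]
\end{theorem}

In both theorems the lower bound on $p_{d,n}$ comes from a translation along $b_{d,n}$. The upper bound comes from Talagrand's transportation inequality, tested against random elements of the dual cone. These elements are built in Section~\ref{sec:prel}, and the proofs are completed in Section~\ref{sec:main}. We first spell out two limiting cases.

\subsection{Fixed degree}
Here $K_{d,n}\sim n^{d/2}/(d-1)!!$, and Theorem~\ref{Th2} reads as follows.

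\begin{corollary}[Fixed degree]
For fixed even $d\geq4$,
\[
\lim_{n\to\infty}\frac{-\log p_{d,n}}{n^{d/2+1}}=\frac{E_d^2}{2\,(d-1)!!}.
\]
\end{corollary}

\begin{remark}
The assumption $d\geq4$ cannot be dropped. For $d=2$ the ground state energy is $\sqrt2$, so the formula would give $1$, whereas the true limit is $\frac14\log3$ \cite{DM}.
\end{remark}

\subsection{Fixed number of variables}
As $d\to\infty$ one has $K_{d,n}\sim\sqrt\pi\,(d/2)^{(n-1)/2}/\Gamma(n/2)$. Theorems~\ref{Th1} and~\ref{Th2} therefore give the following.

\begin{corollary}[Large degree]
For fixed $n\geq2$, the lower and upper limits of $-d^{-(n-1)/2}\log p_{d,n}$ as $d\to\infty$ through even integers are positive and finite. As $n\to\infty$, both are asymptotic to
\[
\frac{\sqrt\pi\;n\log n}{2^{(n+1)/2}\,\Gamma(n/2)}.
\]
\end{corollary}

\subsection{Sublevel sets of random nonnegative forms}
From now on $f$ denotes a Kostlan form conditioned to lie in $\Cone$.

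\begin{theorem}\label{Th3}
Let $u_*=E_m\sqrt n$. There is a coupling of $f$ with a Kostlan form $g$ such that, as $n\to\infty$, uniformly in even $d\geq4$,
\[
\frac{\E\,\Vert f-g-u_*b_{d,n}\Vert^2}{\Vert u_*b_{d,n}\Vert^2}\to0.
\]
In particular, $\E\int(f/u_*-1)^2\,d\sigma\to0$.
\end{theorem}

Thus in most directions $\{f\leq1\}$ is close to the ball of radius $u_*^{-1/d}$. By the $L^1$ case of the theorem of \cite{KL}, every nonzero $h\in\Cone$ satisfies $v(h)\geq v(\bar h\,b_{d,n})$. The next result measures how far a random nonnegative form is from equality.

\begin{theorem}\label{Th4}
Fix an even $d\geq4$ and let $s_d=\frac12\big(E_d+\sqrt{E_d^2-4/d}\,\big)$. As $n\to\infty$, in probability,
\[
\left(\frac{v(f)}{v(\bar f\,b_{d,n})}\right)^{1/n}\longrightarrow\;\omega_d=\Big(\frac{E_d}{s_d}\Big)^{1/d}e^{-(E_d-s_d)^2/2}>1.
\]
\end{theorem}

For instance, $\omega_4=1.0106\ldots$. The lower bound uses Theorem~\ref{Th3} and Jensen's inequality. The upper bound also requires control of the directions in which $f$ nearly vanishes, since the integrand in \eqref{polar} is singular there.

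\section{Preliminaries and auxiliary results}\label{sec:prel}

We abbreviate $b=b_{d,n}$, $K=K_{d,n}$ and $L=-\log p_{d,n}$. We write $\Vert h\Vert_\infty=\max_{\Sp}|h|$, and $\nabla_S$ for the spherical gradient. For $x\in\Sp$ let $\ell_x\in\F$ be the form $y\mapsto(x\cdot y)^d$. We use the classical identities (see \cite{Rez})
\begin{equation}\label{eval}
\langle h,\ell_x\rangle=h(x),\qquad \langle\ell_x,\ell_y\rangle=(x\cdot y)^d,\qquad\int\ell_x\,d\sigma(x)=\frac bK.
\end{equation}
They give $\langle h,b\rangle=K\bar h$, $\Vert h\Vert_\infty\leq\Vert h\Vert$ and $\E\,g(x)g(y)=(x\cdot y)^d$.

We need the following known results.

\begin{enumerate}
\item[(G1)] \emph{Transportation} \cite{Tal}. A probability measure of relative entropy $H$ with respect to the standard Gaussian measure can be coupled with it at mean square distance at most $2H$. The law of $f$ has relative entropy $L$. We fix once and for all a coupling with $\E\Vert f-g\Vert^2\leq2L$.

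\item[(G2)] \emph{Gaussian correlation} \cite{Roy}. For closed, convex, origin-symmetric sets $Q_1,\dots,Q_M$ one has $\P(g\in\bigcap_iQ_i)\geq\prod_i\P(g\in Q_i)$.

\item[(G3)] \emph{Conditioning on a convex set} \cite{BL,Har}. If $\Phi$ is $1$-Lipschitz, then $\Phi(g)$ and $\Phi(f)$ have variance at most $1$. If $\Phi$ is convex, then $\E\,\Phi(f-\E f)\leq\E\,\Phi(g)$.

\item[(G4)] \emph{Ground state energy} \cite[Thm.~2.12]{ABC}. For fixed even $d\geq4$, $n^{-1/2}\min_{\Sp}g\to-E_d$ in probability. By symmetry and (G3), both $n^{-1/2}\max_{\Sp}g$ and $n^{-1/2}\Vert g\Vert_\infty$ converge to $E_d$ in probability and in mean.
\end{enumerate}

Let $R=x\cdot y$, where $x,y$ are independent with law $\sigma$. Then $R^2$ has the distribution $\mathrm{Beta}(\frac12,\nu)$ with $\nu=\frac{n-1}2$. Hence, for even $j$,
\begin{equation}\label{moments}
\E R^j=\prod_{i=0}^{j/2-1}\frac{1+2i}{n+2i}.
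\end{equation}
In particular, $\E R^d=1/K$ and
\begin{equation}\label{double}
K\,\E R^{2d}\leq\Big(1+\frac{n-1}{2d}\Big)^{-d/2}.
\end{equation}

\begin{lemma}\label{lem:R}
The following hold.
\begin{enumerate}
\item[(a)] $\P(1-R^2\leq a)\leq a^\nu$ for $a\geq0$.
\item[(b)] $(d/2m)^\nu\leq K\leq n^{d/2}$, and $K\leq4^n$ if $d\leq n$.
\item[(c)] $\E\,R^je^{\theta nR^2}\leq(1-2\theta)^{-(j+1)/2}\,\E R^j$ for even $j$ and $0\leq\theta<\frac12$.
\item[(d)] If $n\geq3$ and $\Lambda$ is nondecreasing on $[0,1]$, then $K_{d,n}\,\E\,R^d\Lambda(R^d)$ is nonincreasing in $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The density of $1-R^2$ is an increasing function times $\nu a^{\nu-1}$. So $1-R^2$ stochastically dominates a variable with distribution function $a^\nu$.

(b) By (a),
\[
K^{-1}\leq\E\,e^{-d(1-R^2)/2}\leq\Gamma(\nu+1)(2/d)^\nu\leq(2n/d)^\nu,
\]
where we used $\Gamma(\nu+1)\leq(\nu+1)^\nu$. Together with $K\geq1$ this gives the lower bound. The $i$-th factor in \eqref{K} is at most $\frac{n+i}{1+i}\leq n$. Hence $K\leq n^{d/2}$ and $K\leq\binom{n+d/2-1}{d/2}$, and the latter is at most $4^n$ if $d\leq n$.

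(c) By \eqref{moments}, $n^i\,\E R^{j+2i}\leq(j+1)(j+3)\cdots(j+2i-1)\,\E R^j$. Multiply by $\theta^i/i!$ and sum over $i$.

(d) Under the probability measure $KR^d\,d\P$, the variable $-\log R^d$ has density proportional to $e^{-(1+1/d)s}(1-e^{-2s/d})^{\nu-1}$, $s>0$. Its logarithmic derivative is
\[
-1-\frac1d+\frac{2(\nu-1)}{d\,(e^{2s/d}-1)},
\]
which increases with $d$ because $\nu\geq1$. These laws thus have monotone likelihood ratio, and they increase stochastically with $d$.
\end{proof}

\begin{lemma}\label{lem:Sob}
For $h\in\F$ one has $\int h^2\,d\sigma\leq\Vert h\Vert^2/K$ and $\int|\nabla_Sh|^2\,d\sigma\leq d^2\Vert h\Vert^2/K$.
\end{lemma}

\begin{proof}
The self-adjoint operator $Th=\int h(x)\ell_x\,d\sigma(x)$ satisfies $\langle Th,h\rangle=\int h^2d\sigma$. By the Funk--Hecke formula, its eigenspaces consist of the forms that restrict to spherical harmonics of degree $2l$, $0\leq l\leq d/2$. The corresponding eigenvalue is
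\[
\frac1K\prod_{i=0}^{l-1}\frac{d-2i}{d+n+2i}.
\]
It is at most $1/K$, and at most $d/((d+n)K)$ if $l\geq1$. The operator $-\Delta_S$ acts on the same eigenspace by $2l(2l+n-2)\leq d(d+n)$, and by zero if $l=0$.
\end{proof}

We now introduce our main tool. A \emph{certificate} is a square integrable random form
\[
Y=\int w(g,x)\,\ell_x\,d\sigma(x),\qquad\text{where } w\geq0\text{ and }\E\,w(g,x)=1\text{ for all }x.
\]
By \eqref{eval}, $\E Y=b/K$, and $\langle h,Y\rangle\geq0$ for all $h\in\Cone$. We define the \emph{depth} and the \emph{defect} of $Y$ by
\[
D(Y)=-\E\langle g,Y\rangle,\qquad\delta(Y)=K\,\E\Vert Y-b/K\Vert^2=K\,\E\Vert Y\Vert^2-1.
\]

\begin{lemma}\label{lem:cert}
If there is a certificate of depth $D\geq0$ and defect $\delta$, then
\[
2L\geq\frac{KD^2}{1+\delta}\qquad\text{and}\qquad\E\bar f\geq D-\sqrt{2L\delta/K}.
\]
\end{lemma}

\begin{proof}
Since $\langle f,Y\rangle\geq0$ and $\E\bar g=0$,
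\[
D\leq\E\langle f-g,Y\rangle=\E\bar f+\E\langle f-g,Y-b/K\rangle.
\]
Apply the Cauchy--Schwarz inequality and (G1) to each of the two scalar products.
\end{proof}

We need deep certificates of small defect. For fixed degree we use a smoothed Gibbs measure. The key point is that, after averaging over $O(n)$, its cumulants are controlled by the moments \eqref{moments} alone.

\begin{lemma}\label{lem:Gibbs}
Fix an even $d\geq4$ and $\rho\in(0,1)$. As $n\to\infty$, there are certificates of depth at least $(\rho E_d-o(1))\sqrt n$ and defect $o(1)$.
\end{lemma}

\begin{proof}
Let $\beta=\sqrt n\log^2n$, and for $h\in\F$ put
\[
F(h)=\frac1\beta\log\int e^{\beta h}\,d\sigma.
\]
This function is smooth, convex and $O(n)$-invariant. Its gradient is $\nabla F(h)=\int\ell_x\,d\mu_h(x)$, where $\mu_h$ is the probability measure proportional to $e^{\beta h}\sigma$. Let $g'$ be an independent copy of $g$ and set
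\[
\tilde g=-\rho g+\sqrt{1-\rho^2}\,g',\qquad Y=\E\big[\nabla F(\tilde g)\mid g\big].
\]
Then $\tilde g$ is a Kostlan form. By rotation invariance the density of $\mu_{\tilde g}$ has mean $1$ at every point, so $Y$ is a certificate.

\emph{Depth.} We have $\E[g\mid\tilde g]=-\rho\tilde g$. As $F$ is convex and $F(0)=0$,
\[
D(Y)=\rho\,\E\langle\tilde g,\nabla F(\tilde g)\rangle\geq\rho\,\E F(g).
\]
Bernstein's inequality on great circles gives $|\nabla_Sh|\leq d\Vert h\Vert_\infty$. A cap of geodesic radius $1/n$ has measure $e^{-O(n\log n)}$. Restricting the integral to such a cap around a maximum point, we get
\[
F(h)\geq\max_{\Sp}h-\frac dn\Vert h\Vert_\infty-O\Big(\frac{n\log n}\beta\Big).
\]
By (G4), $\E F(g)\geq(E_d-o(1))\sqrt n$.

\emph{Defect.} For $j\geq1$ let $T_j=\E\nabla^jF(g)\in\F^{\otimes j}$. By Gaussian integration by parts, the component of degree $j-1$ in the Hermite expansion of $\nabla F(g)$ has squared norm $\Vert T_j\Vert^2/(j-1)!$. Passing to $Y$ multiplies this component by $(-\rho)^{j-1}$. Since $T_1=b/K$ and $\Vert\nabla F\Vert\leq1$, we obtain
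\begin{equation}\label{chaos}
\delta(Y)=K\sum_{j\geq2}\rho^{2j-2}\frac{\Vert T_j\Vert^2}{(j-1)!},\qquad\sum_{j\geq1}\frac{\Vert T_j\Vert^2}{(j-1)!}\leq1.
\end{equation}

The tensor $\beta^{1-j}\nabla^jF(h)$ is the $j$-th cumulant of $\ell_x$ under $\mu_h$. By the moment--cumulant formula it equals
\[
\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\int\ell_{x_1}\otimes\dots\otimes\ell_{x_j}\,d\mu_h^{\mathcal P}.
\]
Here $\mathcal P$ runs over the set partitions of $\{1,\dots,j\}$. Under the probability measure $\mu_h^{\mathcal P}$, the points of each block coincide, and different blocks are independent with law $\mu_h$. The sum of the absolute values of the coefficients is at most the number of ordered partitions, hence at most $j^j$.

Let $\Pi$ be the average over $O(n)$, that is, the orthogonal projection of $\F^{\otimes j}$ onto the invariant tensors. For a Haar distributed $U\in O(n)$, each $x_i\cdot Ux_i$ has the law of $R$. So for \emph{any} points $x_1,\dots,x_j\in\Sp$, H\"older's inequality and \eqref{moments} give
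\[
\Vert\Pi(\ell_{x_1}\otimes\dots\otimes\ell_{x_j})\Vert^2=\E\prod_{i=1}^j(x_i\cdot Ux_i)^d\leq\E R^{jd}\leq\Big(\frac{jd}n\Big)^{jd/2}.
\]
Both $F$ and the law of $g$ are invariant, so $T_j=\Pi T_j$. Therefore
\[
\Vert T_j\Vert^2\leq\beta^{2j-2}j^{2j}(jd/n)^{jd/2}.
\]
Let $J=\lceil\log^2n\rceil$ and $\xi=J^4(Jd)^d\beta^2n^{-d/2}$. Since $d\geq4$, we have $\xi\to0$. For $2\leq j\leq J$, the bounds $K\leq n^{d/2}$ and $j\leq2(j-1)$ yield $K\Vert T_j\Vert^2\leq\xi^{j-1}$. By \eqref{chaos},
\[
\delta(Y)\leq\frac\xi{1-\xi}+n^{d/2}\rho^{2J}\longrightarrow0.\qedhere
\]
\end{proof}

For growing degree we use excursion sets. For $u\geq0$ let $q=\P(g(x)\leq-u)$, which does not depend on $x\in\Sp$, and put
\begin{equation}\label{Yu}
Y_u=\frac1q\int_{\{g\leq-u\}}\ell_x\,d\sigma(x).
\end{equation}
This is a certificate of depth at least $u$.

\begin{lemma}\label{lem:exc}
For fixed $u$ and $n\geq3$, the defect $\delta(Y_u)$ is nonincreasing in $d$, and
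\begin{equation}\label{defect}
\delta(Y_u)\leq2(1+u)^2\,K\,\E\Big[R^{2d}\exp\big(u^2\min(R^d,\tfrac12)\big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $q^2\Lambda(a)$ be the probability that two standard Gaussian variables with correlation $a\in[0,1]$ are both at most $-u$. By \eqref{eval}, $1+\delta(Y_u)=K\,\E\,R^d\Lambda(R^d)$. Plackett's formula states that
\[
\Lambda(a)-1=\frac1{2\pi q^2}\int_0^a\frac{e^{-u^2/(1+s)}}{\sqrt{1-s^2}}\,ds.
\]
So $\Lambda$ is increasing, and Lemma~\ref{lem:R}(d) gives the first claim. Using $\arcsin a\leq\pi a/2$ and $\sqrt{2\pi}\,q\geq e^{-u^2/2}/(1+u)$, we get
\[
\Lambda(a)-1\leq2(1+u)^2\,a\,e^{u^2a/(1+a)}.
\]
Finally, $a/(1+a)\leq\min(a,\frac12)$.
\end{proof}

\begin{lemma}\label{lem:large}
For every $\varepsilon\in(0,1)$ there is $m_0$ such that, whenever $m\geq m_0$, there is a certificate of depth at least $(1-\varepsilon)\sqrt{n\log m}$ and defect at most $\varepsilon$.
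\end{lemma}

\begin{proof}
Assume first that $8\leq d\leq n-1$. Let $u^2=(1-\varepsilon)n\log d$ and $\tau=(50\log d)^{-2}$. We split the quantity $K\,\E[\,\cdots]$ in \eqref{defect} according to whether $R^d\leq\tau$.

If $R^d\leq\tau$, then $R^d\leq\sqrt\tau R^2$, so $u^2R^d\leq nR^2/50$. By Lemma~\ref{lem:R}(c) and \eqref{double}, this part is at most
\[
\Big(\frac{25}{24}\Big)^{d+1/2}\Big(1+\frac{n-1}{2d}\Big)^{-d/2}\leq\Big(1+\frac{n-1}{2d}\Big)^{-d/4}\leq\Big(1+\frac{n-1}{16}\Big)^{-2}.
\]
The first inequality holds because $(25/24)^{d+1/2}\leq(3/2)^{d/4}$ and $d\leq n-1$. The second holds because $(1+a/d)^d$ increases with $d$.

If $R^d>\tau$, then $1-R^2\leq\frac2d\log\frac1\tau\leq d^{-1+\varepsilon/2}$ for large $d$. By Lemma~\ref{lem:R}(a) and (b), this part is at most
\[
4^ne^{u^2/2}\,d^{-(1-\varepsilon/2)\nu}\leq4^n\sqrt n\,d^{-\varepsilon n/4}\leq e^{-n},
\]
once $d$ is large in terms of $\varepsilon$. As $u^2\leq n\log n$, we conclude that $\delta(Y_u)=O(n^{-1}\log n)$.

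In general, let $d'\geq m-2$ be the largest even integer not exceeding $\min(d,n-1)$, and take $u^2=(1-\varepsilon)n\log d'$. By Lemma~\ref{lem:exc}, the defect of $Y_u$ in degree $d$ is at most its defect in degree $d'$. For large $m$ this is at most $\varepsilon$, since $n\geq m$, and $u\geq(1-\varepsilon)\sqrt{n\log m}$.
\end{proof}

The last lemma provides the bounds in the opposite direction.

\begin{lemma}\label{lem:shift}
For every $u>0$,
\begin{equation}\label{shift}
L\leq\tfrac12u^2K-\log\P(\Vert g\Vert_\infty\leq u).
\end{equation}
Moreover, for all $n\geq 2$ and even $d\geq2$,
\begin{equation}\label{explicit}
L\leq K\Big(4+\frac n2\big(1+\sqrt{\log(72m)}\big)^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
The set $Q=\{h:\Vert h\Vert_\infty\leq u\}$ is symmetric and $ub+Q\subset\Cone$. Hence
\[
p_{d,n}\geq e^{-u^2K/2}\,\E\big[\mathbf 1_Q(g)\cosh\langle g,ub\rangle\big]\geq e^{-u^2K/2}\,\P(g\in Q),
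\]
which is \eqref{shift}.

Let $x_1,\dots,x_M$ be a maximal $d^{-1/2}$-separated subset of $\Sp$. The open balls of radius $\frac12d^{-1/2}$ around these points are disjoint and lie in a spherical shell of width $d^{-1/2}$. Comparing volumes gives $M\leq2n(1+2\sqrt d)^{n-1}\leq2n(9d)^\nu$. By Lemma~\ref{lem:R}(b),
\[
M\leq2n(18m)^\nu K\leq(72m)^{n/2}K.
\]
The caps $U_i=\{x\in\Sp:|x-x_i|\leq d^{-1/2}\}$ cover the sphere. We have
\[
\E(g(x)-g(y))^2=2-2(x\cdot y)^d\leq d\,|x-y|^2.
\]
The Sudakov--Fernique inequality, comparing $g$ with a Gaussian linear function, thus gives $\E\max_{U_i}g\leq\sqrt n$. Take $u=\sqrt n\,(1+\sqrt{\log(72m)})$. By the Borell--TIS inequality (see \cite{AT} for both inequalities),
\[
\P\Big(\max_{U_i}|g|>u\Big)\leq\zeta:=2(72m)^{-n/2}\leq\tfrac12.
\]
By (G2), $\P(\Vert g\Vert_\infty\leq u)\geq(1-\zeta)^M\geq e^{-2\zeta M}\geq e^{-4K}$. Now \eqref{explicit} follows from \eqref{shift}.
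\end{proof}

\section{Proof of main results}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{Th1}]
The upper bound follows from \eqref{explicit}. If $m$ exceeds a suitable absolute constant, the lower bound follows from Lemma~\ref{lem:cert} and Lemma~\ref{lem:large} with $\varepsilon=\frac12$. For the remaining values of $m$ it suffices to show that $L\geq nK/23$ always holds.

Let $u^2=n/4$ and $w(g,x)=\exp(-ug(x)-u^2/2)$. The resulting certificate has depth $u$, and its defect satisfies $1+\delta=K\,\E\,R^de^{u^2R^d}$. If $n=2$, this is at most $e^{1/2}$. If $n\geq3$, it is at most its value for $d=2$ by Lemma~\ref{lem:R}(d), and that value is at most $2^{3/2}$ by Lemma~\ref{lem:R}(c). In both cases Lemma~\ref{lem:cert} gives $L\geq2^{-9/2}nK\geq nK/23$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{Th2} and~\ref{Th3}]
It is enough to prove the statements along every sequence of pairs $(d,n)$ with $d\geq4$ even and $n\to\infty$. Passing to subsequences, we may assume that $d$ is constant or that $d\to\infty$. In the second case $m\to\infty$ and $u_*^2\sim n\log m$.

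In both cases
\begin{equation}\label{upper}
2L\leq(1+o(1))\,u_*^2K.
\end{equation}
For constant $d$ this follows from (G4) and \eqref{shift} with $u=(1+\varepsilon)u_*$, where $\varepsilon>0$ is arbitrary. For $d\to\infty$ it follows from \eqref{explicit}.

Also in both cases, for every $\varepsilon\in(0,1)$ there are eventually certificates of depth at least $(1-\varepsilon)u_*$ and defect at most $\varepsilon$. This is Lemma~\ref{lem:Gibbs} in the first case and Lemma~\ref{lem:large} in the second. The first inequality of Lemma~\ref{lem:cert} gives $2L\geq(1-o(1))u_*^2K$, which proves Theorem~\ref{Th2}.

The second inequality of Lemma~\ref{lem:cert} and \eqref{upper} give $\E\bar f\geq(1-o(1))u_*$. Let $r=f-g-u_*b$. Since $\E\langle f-g,b\rangle=K\,\E\bar f$, we obtain from (G1)
\begin{equation}\label{r}
\E\Vert r\Vert^2\leq2L-2u_*K\,\E\bar f+u_*^2K=o(u_*^2K).
\end{equation}
On the sphere $f-u_*=g+r$. By Lemma~\ref{lem:Sob},
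\[
\E\int(f-u_*)^2\,d\sigma\leq2+2\,\E\Vert r\Vert^2/K=o(u_*^2).\qedhere
\]
\end{proof}

For the rest of this section $d\geq4$ is fixed and $E=E_d$. By Theorem~\ref{Th3}, $\bar f/\sqrt n\to E$ in mean square. Let $z=(t,y)\in\R\times\R^{n-1}$ be the coefficients of $f$ at the rescaled monomials $x_1^d$ and $\sqrt d\,x_1^{d-1}x_i$, $2\leq i\leq n$. Then
\[
t=f(e_1),\qquad d\,|y|^2=|\nabla_Sf(e_1)|^2.
\]
To prove Theorem~\ref{Th4} we first show that, up to a subexponential factor, the density of $z$ is dominated by a shifted Gaussian density.

\begin{lemma}\label{lem:jet}
There is $t_0=(E+o(1))\sqrt n$ such that the density $\varphi$ of $z$ satisfies
\[
\varphi(t,y)\leq e^{o(n)}(2\pi)^{-n/2}\exp\Big(-\frac{(t-t_0)^2+|y|^2}2\Big),
\]
uniformly in $(t,y)$.
\end{lemma}

\begin{proof}
The density $\varphi(z)$ is proportional to $e^{-|z|^2/2}\psi(z)$, where $\psi(z)$ is the Gaussian measure of the slice of $\Cone$ with the given coefficients $z$. The function $\psi$ is log-concave by Pr\'ekopa's theorem, and upper semicontinuous because $\Cone$ is closed. It is invariant under orthogonal transformations of $y$, hence nonincreasing in $|y|$. It is nondecreasing in $t$ because $x_1^d\in\Cone$.

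It follows that $\varphi$ attains its maximum at a point $z_0=(t_0,0)$. Write
\[
\varphi(z)=\varphi(z_0)\exp\big(-\tfrac12|z-z_0|^2-W(z)\big),
\]
where $W:\R^n\to\R\cup\{+\infty\}$ is convex and $W(z_0)=0$. For $a\in\R^n$ and $0<\lambda<1$,
\[
-\tfrac12\lambda^2|a|^2\leq W(z_0+\lambda a)\leq\lambda W(z_0+a).
\]
Dividing by $\lambda$ and letting $\lambda\to0$ shows that $W\geq0$. It remains to locate $t_0$ and to bound $\varphi(z_0)$.

The upper bound on $W(z_0+\lambda a)$ gives
\[
\lambda^{-n}=\int_{\R^n}\varphi(z_0+\lambda a)\,da\geq\E\exp\Big(\frac{1-\lambda^2}2|z-z_0|^2+(1-\lambda)W(z)\Big).
\]
Apply Jensen's inequality, take logarithms, divide by $1-\lambda$ and let $\lambda\to1$. This yields
\begin{equation}\label{virial}
\E\big[(t-t_0)^2+|y|^2+W(z)\big]\leq n.
\end{equation}
On the other hand, $\E|y|^2=\frac1d\E\int|\nabla_Sf|^2d\sigma$ by rotation invariance, and $\nabla_Sf=\nabla_Sg+\nabla_Sr$. Here $\frac1d\E\int|\nabla_Sg|^2d\sigma=n-1$, while $\E\int|\nabla_Sr|^2d\sigma=o(n)$ by Lemma~\ref{lem:Sob} and \eqref{r}. Hence $\E|y|^2=n+o(n)$, and \eqref{virial} implies
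\[
\E\big[(t-t_0)^2+W(z)\big]=o(n).
\]
As $\E t=\E\bar f$, we get $t_0=(E+o(1))\sqrt n$. By (G3), $|y|^2/n\to1$ in probability. Consequently there are points $z_1=(t_1,y_1)$ with
\[
t_1=t_0+o(\sqrt n),\qquad|y_1|^2=n+o(n),\qquad W(z_1)=o(n).
\]

By the monotonicity properties of $\psi$, we have $\varphi\geq e^{-t_1-1/2}\varphi(z_1)$ on the cylinder $[t_1,t_1+1]\times\{|y|\leq|y_1|\}$. The volume of this cylinder is $(2\pi e)^{n/2}e^{o(n)}$. Since $\varphi$ integrates to $1$, it follows that $\varphi(z_1)\leq(2\pi e)^{-n/2}e^{o(n)}$. Therefore
\[
\varphi(z_0)=\varphi(z_1)\,e^{n/2+o(n)}\leq(2\pi)^{-n/2}e^{o(n)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th4}]
Put
\[
I=\int\Big(\frac f{\sqrt n}\Big)^{-n/d}d\sigma,\qquad H(s)=-\frac1d\log s-\frac12(E-s)^2\quad(s>0).
\]
We have $H'(s)=-(s^2-Es+1/d)/s$, with zeros $E-s_d<s_d$. So $H$ decreases on $(0,E-s_d)$, increases on $(E-s_d,s_d)$ and decreases on $(s_d,\infty)$. In particular, $\omega_d=e^{H(s_d)-H(E)}>1$. In view of \eqref{polar} and $\bar f/\sqrt n\to E$, we have to show that $\frac1n\log I\to H(s_d)$ in probability.

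\emph{Lower bound.} Let $u=(E-s_d)\sqrt n$, let $S=\{x\in\Sp:g(x)\leq-u\}$, and let $q$ and $Y_u$ be as in \eqref{Yu}. Since $E-s_d=1/(ds_d)\leq2/(dE)$, we have $u^2\leq n/12$. So \eqref{defect}, Lemma~\ref{lem:R}(c) and \eqref{double} give $\delta(Y_u)=O(n^{1-d/2})=o(1)$.

We have $\langle b,Y_u\rangle=\sigma(S)/q$ and $\E(\langle b,Y_u\rangle-1)^2\leq\delta(Y_u)$. Hence $\sigma(S)/q\to1$ in probability. By \eqref{r} and the Cauchy--Schwarz inequality, $\E|\langle r,Y_u\rangle|=o(\sqrt n)$. Since $f=g+E\sqrt n\,b+r$, with probability tending to one
\[
\frac1{\sigma(S)}\int_Sf\,d\sigma\leq-u+E\sqrt n+\frac{\langle r,Y_u\rangle}{\langle b,Y_u\rangle}=(s_d+o(1))\sqrt n.
\]
Jensen's inequality on $S$ now gives $I\geq\sigma(S)(s_d+o(1))^{-n/d}$. As $q=e^{-u^2/2+o(n)}$, the right-hand side equals $e^{nH(s_d)+o(n)}$.

\emph{Upper bound.} By invariance, $\E f=(\E\bar f)\,b$. So (G3) and (G4) give
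\[
\E\Vert f\Vert_\infty\leq\E\bar f+\E\Vert g\Vert_\infty=(2E+o(1))\sqrt n.
\]
Let $A=3E\sqrt n$. By the variance bound in (G3), the event $\Omega=\{\Vert f\Vert_\infty\leq A\}$ has probability tending to one.

On $\Omega$, the restriction of $f-A/2$ to a great circle is a trigonometric polynomial $P$ of degree at most $d$ with $|P|\leq A/2$. The Bernstein--Szeg\H{o} inequality $P'^2+d^2P^2\leq d^2A^2/4$ gives $|\nabla_Sf|^2\leq d^2Af$. Writing $t=s\sqrt n$, we thus have on $\Omega$
\[
0\leq s\leq3E,\qquad|y|^2\leq3dEsn.
\]
For large $n$ and all $a>0$, the standard Gaussian measure of the ball $\{|y|^2\leq an\}\subset\R^{n-1}$ is at most $(an/2)^\nu/\Gamma(\nu+1)\leq(3a)^\nu$. Put $s_0=1/(9dE)$. By rotation invariance and Lemma~\ref{lem:jet},
\[
\E[I\,\mathbf 1_\Omega]=\E\big[(t/\sqrt n)^{-n/d}\,\mathbf 1_\Omega\big]\leq e^{o(n)}\int_0^{3E}e^{nH(s)}\min(1,s/s_0)^\nu\,ds.
\]
Since $\nu\geq n/d$, the integrand increases on $(0,s_0]$. By the monotonicity properties of $H$, it is everywhere at most $\exp(n\max(H(s_0),H(s_d)))$.

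Finally, for $d\geq4$ and $E\geq\sqrt3$,
\[
H(s_0)-H(E)=\frac1d\log(9dE^2)-\frac12(E-s_0)^2\leq\frac12\Big(\log(6E)-E^2+\frac1{18}\Big)<0.
\]
Hence $H(s_0)<H(E)<H(s_d)$ and $\E[I\,\mathbf 1_\Omega]\leq e^{nH(s_d)+o(n)}$. Markov's inequality completes the proof.
\end{proof}

\section{Conclusion}

The form $|x|^d$, which minimizes the volume of the sublevel set for a given Bombieri norm, also determines how rare nonnegative forms are. Its norm gives the order of $\log p_{d,n}$ in every even degree and every dimension $n\geq2$. For even $d\geq4$ and $n\to\infty$, translation along it is asymptotically the cheapest way to reach the cone. For a fixed number of variables and $d\to\infty$ we have determined the order of $\log p_{d,n}$, but not the exact constant.

\end{document}
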